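# Sampling Pseudoconvex Hypersurfaces and Fano Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which non-convex manifolds can be sampled in polynomial time without a black box or a warm start, and show that pseudoconvexity together with one circular symmetry can replace convexity. First, let $A\subset\mathbb C^n$ be a balanced pseudoconvex domain, contained in a ball of radius $R$, whose gauge is $1/r$-Lipschitz. We sample $A$ and $\partial A$ to variation distance $\epsilon$ with $\mathrm{poly}(n,R/r,\log\frac1\epsilon)$ membership queries, and we estimate their volumes. Second, we condition a random point of the unit sphere of $\mathbb C^n$ on the vanishing of homogeneous polynomials of degrees $d_1,\dots,d_k$, where $k$ may be linear in $n$. If $\sum d_j<n$, which is the Fano condition, the conditional law can be sampled in time polynomial in the input size and the condition number at a typical point, and in smoothed polynomial time around every input. The threshold is asymptotically sharp: for each $\eta>0$, the problem is NP-hard for quadrics with $\sum d_j\le(1+\eta)n$.

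## 1 Introduction

Convex bodies can be sampled in polynomial time by the theorem of Dyer, Frieze and Kannan [13]. Narayanan and Niyogi [19] asked for comparable guarantees on submanifolds of Euclidean space. They showed how to turn samples from a domain into samples from its boundary, when the domain is convex or the boundary is well conditioned. Their method is confined to codimension one, and in the non-convex case it assumes a sampler for the domain.

Few non-convex domains are known to have such a sampler. Chandrasekaran, Dadush and Vempala [7] treat star-shaped bodies whose kernel holds a non-negligible fraction of the volume. Vempala and Wibisono [20] need only a Poincaré inequality and a volume growth condition. They also need a warm start, and leave open how to find one. The walks on manifolds analyzed in [12, 18] require convexity or positive curvature.

Algebraic manifolds are usually sampled by slicing them with random linear spaces [5]. Over $\mathbb C$, one root of a square system can be found in smoothed polynomial time [6]. Slicing is adapted to surface measure, however, whereas statistical applications call for the conditional law given the equations [11]. The two differ by a Jacobian that can vary exponentially in the codimension. Over finite fields, Cheraghchi and Shokrollahi [8] sample varieties of constant codimension and ask about codimension linear in $n$.

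This paper gives a class of non-convex domains, and a class of manifolds of linear codimension, that can be sampled from scratch. We know of no earlier polynomial bound for either class.

### 1.1 Summary of Main Results

(i) Balanced pseudoconvex domains with Lipschitz gauge, and their boundaries, can be sampled and measured from a membership oracle (Theorem 1). No curvature bound is assumed. Nearly half of the principal curvatures may be negative, and the kernel may be exponentially small.

(ii) Suppose that the degrees of $k$ complex forms sum to less than the number $n$ of variables. Then the tube $\{|F_j|\le\delta\}$ in the unit sphere can be sampled with $\mathrm{poly}(n,1/\delta)$ evaluations, however singular the zero set is. When the zero set is regular, the conditional law on the manifold itself can be sampled (Theorem 2). This covers up to $(n-1)/2$ quadrics.

(iii) For $(1+\eta)n/2$ quadrics, sampling the conditional law is NP-hard under the same conditioning hypothesis (Theorem 3).

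The analytic tools are borrowed. That Hörmander's estimate becomes a variance inequality under circular symmetry is an idea from work on the complex Prékopa theorem [2, 10], and it parallels Futaki's eigenvalue bound on Fano manifolds [14]. Lemma 5 follows an argument of Berndtsson and Lempert [4]. The new contributions are the algorithms and the computational threshold. We leave open the window $n\le\sum d_j\le n+o(n)$, and whether the dependence on $R/r$ can be made logarithmic.

### 1.2 Notation

We identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $\lambda$ be Lebesgue measure and $B_\rho$ the open ball of radius $\rho$ about $0$. Throughout, $0<\epsilon\le1/4$, and $O^*$ hides powers of logarithms of the parameters, including $1/\epsilon$.

An upper semicontinuous function is *plurisubharmonic* (psh) if it is subharmonic on every complex line. Convex functions are psh, and so is $|f|^a$ for $f$ holomorphic and $a>0$. Finite maxima of psh functions are psh. A psh function on $\mathbb C^n$ is subharmonic, and its open sublevel sets are pseudoconvex. A set $A$ is *balanced* if $\zeta A\subseteq A$ for all complex $|\zeta|\le1$. A balanced domain is pseudoconvex exactly when its gauge is psh [17].

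For finite measures $\alpha,\beta$ of masses $|\alpha|,|\beta|$ we use the elementary bound
$$\Big\|\frac{\alpha}{|\alpha|}-\frac{\beta}{|\beta|}\Big\|_{TV}\le\frac{\|\alpha-\beta\|_1}{|\beta|}.\tag{1}$$

Algorithms use real arithmetic, and costs are expected costs. An output point is the limit of a binary search or of another convergent procedure, and $b$ bits of it cost an extra factor polynomial in $b$.

## 2 Sampling a Pseudoconvex Domain and Its Boundary

**Definition 1.** An *$(r,R)$-domain* is a set $A=\{h<1\}\subset\mathbb C^n$, where $h$ is psh and $1/r$-Lipschitz, $h(z)\ge|z|/R$, and $h(\zeta z)=|\zeta|h(z)$ for $\zeta\in\mathbb C$. We write $\kappa=R/r$.

These conditions imply $B_r\subseteq A\subseteq B_R$. For a balanced convex domain they are equivalent to these inclusions.

**Theorem 1.** *Let $A$ be an $(r,R)$-domain given by a membership oracle.*

1. *The uniform law on $A$ can be sampled to variation distance $\epsilon$ with $O^*(n^4\kappa^2)$ oracle calls.*
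2. *Normalized surface measure on $\partial A$ can be sampled to variation distance $\epsilon$ with $O^*(n^{4.5}\kappa^3)$ oracle calls.*
3. *The volume and surface area of $A$ can be estimated to relative error $\epsilon$, with probability $3/4$, using $\mathrm{poly}(n,\kappa,1/\epsilon)$ oracle calls.*

### 2.1 Algorithm Psample

Let $P$ be the probability measure with density $p\propto e^{-h}$. Put $a=r/\sqrt{2n}$. Let $\varphi$ be the density on $\mathbb R^{2n}$ whose coordinates are independent, each with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$.

**Algorithm 1** Pwalk$(\epsilon)$

1. Draw $z$ from the density proportional to $e^{-|z|/r}$.
2. Repeat $T=\lceil Cn^3\kappa^2(n\ln\kappa+\ln\frac1\epsilon)\rceil$ times, for a large absolute constant $C$: draw $v\sim\varphi$, and replace $z$ by $z+v$ with probability $\frac12\min(1,e^{h(z)-h(z+v)})$.
3. Output $z$.

**Algorithm 2** Psample$(\epsilon)$

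1. Set $s=r\epsilon^2/(64n\kappa^2)$.
2. Draw $z$ from Pwalk$(\epsilon/(8\kappa\sqrt n))$, and draw a uniform unit vector $v$.
3. With probability $r|h(z+sv)-h(z)|/s$, output $z/h(z)$. Otherwise return to step 2.

Step 3 is a form of the random needle of [19].

### 2.2 Correctness

We need two lemmas, which are proved in Section 2.3. The second does the work that a curvature bound does in [19].

**Lemma 1.** *The output of* Pwalk$(\epsilon)$ *is within variation distance $\epsilon$ of $P$.*

**Lemma 2.** *For every $w$, we have $\mathbb E_{z\sim P}|\nabla h(z+w)-\nabla h(z)|^2\le4|w|/r^3$.*

**Proof of Theorem 1 (correctness).** Let $U$ be uniform on $A$, and let $Y$ be an independent Gamma$(2n+1)$ variable. Then $YU\sim P$, because its density is proportional to $\int_{h(z)}^\infty e^{-t}dt$. Given $YU=z$, the excess $Y-h(z)$ is standard exponential. So for part 1 we output $z/(h(z)+E)$, where $z$ comes from Pwalk and $E$ is standard exponential.

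For part 2, the coarea formula gives, for bounded $g$,
$$\int g\Big(\frac z{h(z)}\Big)|\nabla h|\,e^{-h}d\lambda=(2n-1)!\int_{\partial A}g\,d\mathcal H^{2n-1}.\tag{2}$$
Consider an ideal trial, which draws $z\sim P$ and accepts with probability $r|\partial_vh(z)|$. The average of this probability over $v$ is $rc_n|\nabla h(z)|$, where $c_n=\mathbb E|v_1|\ge1/(2\sqrt n)$ for a real coordinate $v_1$. By (2), an accepted point is exactly uniform on $\partial A$. Homogeneity gives $|\nabla h|\ge h(z)/|z|\ge1/R$. The ideal trial therefore succeeds with probability at least $1/(2\kappa\sqrt n)$.

The quotient $(h(z+sv)-h(z))/s$ is the average of $\partial_vh(z+tv)$ over $0\le t\le s$. By Lemma 2, using it changes the acceptance probability by at most $2\sqrt{s/r}=\epsilon/(4\kappa\sqrt n)$ in $L^1(P)$. The error of Pwalk contributes at most as much again. By (1), the output is within $\epsilon$ of uniform. An actual trial succeeds with probability at least $(1-\epsilon)/(2\kappa\sqrt n)$.

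For part 3, put $A_j=A\cap B_{\rho_j}$ with $\rho_j=r(1+1/n)^j$. Each $A_j$ is an $(r,R)$-domain, with gauge $\max(h,|z|/\rho_j)$. The sequence runs from $B_r$ to $A$ in $O(1+n\ln\kappa)$ steps. Since $A_{j+1}\subseteq(1+1/n)A_j$, each ratio $\lambda(A_j)/\lambda(A_{j+1})$ is at least $e^{-2}$, and so can be estimated by sampling. This gives $\lambda(A)$. By (2), the ideal trial succeeds with probability $rc_n\,\mathrm{area}(\partial A)/(2n\lambda(A))$, and estimating this probability gives the area. □

### 2.3 Complexity

**Proof of Theorem 1 (oracle calls).** Pwalk takes $O^*(n^4\kappa^2)$ steps, and Psample makes $O(\kappa\sqrt n)$ trials. Each decision compares a uniform random number with an $O(r/s)$-Lipschitz function of two values of $h$. Since $h(z)<t$ exactly when $z/t\in A$, we can bisect for these values until the comparison is settled.

Along the walk, $|z|\le|z_0|+Tr$. Hence, after logarithmically many bisections and $j$ further ones, the comparison is still unsettled with probability $O(2^{-j})$. Each decision is thus made exactly, with $O^*(1)$ calls. □

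The proof of Lemma 1 rests on the following theorem.

**Theorem A** (Hörmander [16, Theorem 2.2.3]). *Let $A$ be a bounded pseudoconvex open set, and let $g=\sum g_j\,d\bar z_j$ have coefficients in $L^2(A)$ and satisfy $\bar\partial g=0$. Then $\bar\partial u=g$ has a solution with*
$$\int_A|u|^2\le e\,(\operatorname{diam}A)^2\int_A\sum_j|g_j|^2.$$

**Lemma 3.** *Let $U$ be uniform on a balanced pseudoconvex domain $A\subseteq B_R$, and let $f\in C^1(\mathbb R^{2n})$ be real. Then $\operatorname{Var}f(U)\le4R^2\,\mathbb E|\nabla f(U)|^2$.*

**Proof.** Norms are those of $L^2(A)$, and a subscript $0$ denotes the average over the rotations $z\mapsto e^{it}z$. Wirtinger's inequality on each circle gives $\|f-f_0\|^2\le R^2\|\nabla f\|^2$. Also $\|\nabla f_0\|\le\|\nabla f\|$.

Since $f_0$ is real, $\sum_j|\partial f_0/\partial\bar z_j|^2=|\nabla f_0|^2/4$. Theorem A gives $u$ such that $\|u\|^2\le eR^2\|\nabla f\|^2$ and $f_0-u$ is holomorphic. On a balanced domain, the circle average of a holomorphic function equals its value at $0$. Thus $f_0-u_0$ is a constant $c$, and $\|f_0-c\|=\|u_0\|\le\|u\|$.

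The functions $f-f_0$ and $f_0-c$ are orthogonal, so $\|f-c\|^2\le(1+e)R^2\|\nabla f\|^2$. □

**Proof of Lemma 1.** The exponential law has Poincaré constant 4, so $Y$ has Poincaré constant at most $4(2n+1)$. Let $f$ be $C^1$ with bounded gradient, and write
$$\operatorname{Var}f(YU)=\mathbb E_U\operatorname{Var}_Yf(YU)+\operatorname{Var}_U\mathbb E_Yf(YU).$$
Applying Lemma 3 and Cauchy–Schwarz to the last term gives
$$\operatorname{Var}_Pf\le4R^2\big(2n+1+\mathbb EY^2\big)\,\mathbb E_P|\nabla f|^2\le60n^2R^2\,\mathbb E_P|\nabla f|^2.\tag{3}$$

Now let $f$ be bounded and measurable. Put $\tilde f=f*\varphi$ and
$$\Gamma(z)=\int(f(z+v)-f(z))^2\varphi(v)\,dv.$$
Then $(f-\tilde f)^2\le\Gamma$. Under $\varphi$, the coordinates of $\nabla\ln\varphi$ are independent and centered, with variance $\pi^2/a^2$. Since
$$\nabla\tilde f(z)=-\int(f(z+v)-f(z))\nabla\varphi(v)\,dv,$$
Cauchy–Schwarz in each direction gives $|\nabla\tilde f|^2\le(\pi^2/a^2)\Gamma$. By (3),
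$$\operatorname{Var}_Pf\le2\operatorname{Var}_P\tilde f+2\,\mathbb E_P\Gamma=O(n^3\kappa^2)\,\mathbb E_P\Gamma .$$

Every proposal has $|v|\le r$, and so is accepted with probability at least $1/(2e)$. The Dirichlet form of the walk is therefore at least $\mathbb E_P\Gamma/(4e)$. The walk is lazy and reversible, with spectral gap $\Omega(n^{-3}\kappa^{-2})$. Its initial density relative to $P$ is at most $\kappa^{2n}$. The distance after $T$ steps is thus at most $\kappa^n\exp(-\Omega(Tn^{-3}\kappa^{-2}))\le\epsilon$. □

**Proof of Lemma 2.** Put $h_w=h(\cdot+w)$ and $u=h_w-h$, so that $|u|\le|w|/r$ and $|\nabla u|\le2/r$. As $h_w$ is subharmonic and Lipschitz, $\Delta h_w$ is a positive measure of polynomial growth. We may therefore integrate by parts against $p$:
$$\int p\,d(\Delta h_w)=\int\nabla h\cdot\nabla h_w\;p\,d\lambda\le r^{-2}.$$
This holds for $w=0$ too. Consequently
$$\int|\nabla u|^2p\,d\lambda=-\int up\,d(\Delta h_w-\Delta h)+\int u\,\nabla u\cdot\nabla h\;p\,d\lambda\le\frac{|w|}r\Big(\frac2{r^2}+\frac2{r^2}\Big).\qquad\square$$

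### 2.4 Extensions

Theorem 1 extends to densities, as convex sampling extends to log-concave ones [1]. Let $W$ be psh and $L$-Lipschitz on $\mathbb C^n$, with $W(e^{it}z)=W(z)$ and $W(0)=0$. Subharmonicity makes $W$ nondecreasing along rays. For $m=\lceil LR\rceil\ge1$, define on $\mathbb C^n\times\mathbb C^m$
$$\Phi(z,w)=\max\big(h(z),\,|w|e^{W(z)/2m}/R\big).$$
This function is psh, satisfies $\Phi(\zeta x)\le|\zeta|\Phi(x)$ for $|\zeta|\le1$, and is $O(1/r)$-Lipschitz near $\{\Phi\le1\}$. The last two properties pass the Lipschitz bound to the gauge of $\{\Phi<1\}$, which is therefore an $(\Omega(r),2R)$-domain. Its uniform law has $z$-marginal proportional to $e^{-W}\mathbf 1_A$. This density can thus be sampled with $\mathrm{poly}(n,\kappa,LR,\log\frac1\epsilon)$ queries.

Both hypotheses of Lemma 3 are needed. A planar dumbbell is pseudoconvex. The union of $\{|x|^2+4|y|^2<1\}$ and $\{4|x|^2+|y|^2<1\}$, with $x,y\in\mathbb C^{n/2}$, is balanced, but $|x|^2-|y|^2$ concentrates at two values on it.

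## 3 Sampling Fano Complete Intersections

### 3.1 Preliminaries and Notation

Let $S$ be the unit sphere of $\mathbb C^n$, with uniform probability measure $\mu$. A form $f=\sum a_\alpha z^\alpha$ of degree $d$ has the Bombieri–Weyl norm $\|f\|^2=\sum|a_\alpha|^2/\binom d\alpha$. On $S$, its $j$-th derivative has norm at most $d^j\|f\|$. A *standard Gaussian form* is a standard complex Gaussian vector for this norm. Its law is unitarily invariant.

Let $F=(F_1,\dots,F_k)$, with $k<n$, be forms of degrees $d_j\ge1$, given by their coefficients. Put $D=\sum d_j$ and
$$\mathcal M=\{\theta\in S:F(\theta)=0\},\qquad\Sigma_\delta=\{\theta\in S:|F_j(\theta)|\le\delta\text{ for all }j\}.$$

**Definition 2.** Let $J(\theta)=F'(\theta)(I-\theta\theta^*)$, and let $\gamma(\theta)$ be the least of the $k$ singular values of this $k\times n$ matrix. The system is *regular* if $\gamma>0$ on $\mathcal M$.

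On $\mathcal M$ we have $J=F'$, by Euler's identity. For a regular system, $\mathcal M$ is a nonempty submanifold of real codimension $2k$ in $S$. By the coarea formula, as $\delta\to0$,
$$(\pi\delta^2)^{-k}\mu|_{\Sigma_\delta}\ \longrightarrow\ \nu_0:=\frac{\mathcal H^{2n-1-2k}|_{\mathcal M}}{\mathrm{area}(S)\det(JJ^*)}\quad\text{weakly}.\tag{4}$$
Put $Z=|\nu_0|$. The *conditional law* is $\nu=\nu_0/Z$. When the projective variety $\{F=0\}$ has positive dimension, it is Fano exactly when $D<n$.

### 3.2 Algorithm Vsample

**Theorem 2.** *Suppose $D<n$ and $\|F_j\|\le1$ for all $j$.*

1. *For $0<\delta\le1$, the output of* Tsample *is within variation distance $\epsilon$ of the uniform law on $\Sigma_\delta$. It uses $O^*(n^5/\delta^2)$ evaluations of $F$. Regularity is not required.*
2. *Suppose $F$ is regular and $\nu(\gamma<\tau)\le\epsilon$, where $0<\tau\le1$. Then the output of* Vsample *lies on $\mathcal M$ and is within variation distance $2\epsilon$ of $\nu$. The time is polynomial in $n$, the input size, $1/\tau$ and $\log\frac1\epsilon$.*
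3. *Suppose all $d_j\ge2$ and $0<\sigma\le1$. Let $G$ consist of independent standard Gaussian forms of degrees $d_j$, with $N$ coefficients in all. With probability at least $1-2^{-n}$ over $G$, the conditional law of $F+\sigma G$ can be sampled to variation distance $2^{1-n}$ in time $\mathrm{poly}(N,1/\sigma)$.*

Part 2 constrains $\gamma$ only at typical points of $\mathcal M$. It assumes nothing about near-zeros of $F$ away from $\mathcal M$, and no starting point is supplied.

Define
$$h_\delta(z)=\max\Big(|z|,\ \max_j|F_j(z)/\delta|^{1/d_j}\Big).$$
This function is psh and absolutely homogeneous. Where the $j$-th term attains the maximum, its gradient has norm
$$\frac{h_\delta|F_j'|}{d_j|F_j|}\le\frac1\delta\Big(\frac{|z|}{h_\delta}\Big)^{d_j-1}\le\frac1\delta.$$
Hence $A_\delta=\{h_\delta<1\}$ is a $(\delta,1)$-domain.

On $\{\gamma>0\}$ put $J^\dagger=J^*(JJ^*)^{-1}$. For $w\in\mathbb C^k$, the field $X_w=J^\dagger w$ is tangent to $S$ and satisfies $F'X_w=w$. Divergences are taken on $S$.

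**Algorithm 3** Tsample$(\delta,\epsilon)$

1. Draw $z$ from Pwalk$(\epsilon/2n)$, run on $A_\delta$.
2. If $z/|z|\in\Sigma_\delta$, output $z/|z|$. Otherwise return to step 1.

**Algorithm 4** Vsample$(\tau,\epsilon)$

1. Set $\delta=\tau^2/(128n^4)$.
2. Draw $\theta_0$ from Tsample$(\delta,\epsilon/2en)$. If $\gamma(\theta_0)\le\tau/2$, repeat this step.
3. Put $w=F(\theta_0)$, and solve $\dot\theta_t=-X_w(\theta_t)$ for $0\le t\le1$.
4. With probability $\exp\big(-1-\int_0^1\operatorname{div}X_w(\theta_t)\,dt\big)$, output $\theta_1$. Otherwise return to step 2.

### 3.3 Correctness

Let $V(\delta)=\lambda(A_\delta)/\lambda(B_1)$. The Fano condition enters through the next lemma, which says that the mass of $A_\delta$ does not collapse toward the origin. Its proof is in Section 3.4.

**Lemma 4.** *Under the hypotheses of Theorem 2, for $0<\delta\le1$,*
$$V(\delta)/n\le\mu(\Sigma_\delta)\le V(\delta).$$
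*If $F$ is regular, then also $\delta^{2k}\le V(\delta)\le n(\pi\delta^2)^kZ$.*

**Proof of part 1 of Theorem 2.** If $z$ has density proportional to $e^{-h_\delta}$, then $z/|z|$ has density $h_\delta^{-2n}/V(\delta)$ with respect to $\mu$. This density equals $1/V(\delta)$ on $\Sigma_\delta$. An ideal trial therefore gives the uniform law on $\Sigma_\delta$, and by Lemma 4 it succeeds with probability at least $1/n$. Now apply (1) and Lemma 1, with $\kappa=1/\delta$. □

**Proof of part 2 of Theorem 2 (correctness).** Along a unit tangent vector, $\|dJ\|\le D^2+2D\le2n^2$. The identity
$$dJ^\dagger=-J^\dagger(dJ)J^\dagger+(I-J^\dagger J)(dJ)^*(JJ^*)^{-1}$$
gives $\|dJ^\dagger\|\le4n^2/\gamma^2$. Thus
$$|X_w|\le|w|/\gamma,\qquad|\operatorname{div}X_w|\le8n^3|w|/\gamma^2.$$

Suppose all $|w_j|\le\delta$. Wherever $\gamma\ge\tau/4$, we have $|\operatorname{div}X_w|\le1$, and $\gamma$ changes along the flow at rate at most $\tau/16$. A trajectory starting in $O=\{\gamma>\tau/2\}$ therefore exists for $|t|\le1$, and the number in step 4 is at most 1.

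Let $\phi_w$ be the time-one map of $-X_w$ on $O$. It is a diffeomorphism onto its image. Running the flow backward shows that the image contains $\{\gamma\ge\tau\}$. Moreover $F\circ\phi_w=F-w$, and the Jacobian of $\phi_w$ is $j_w=\exp(-\int_0^1\operatorname{div}X_w\,dt)$.

On $\{\gamma>0\}$ the map $F$ is a submersion. There we can write $\mu=\int\nu_w\,dw$, where $\nu_w$ lives on $F^{-1}(w)$ and depends continuously on $w$. Since $\phi_w$ carries $j_w\mu|_O$ to $\mu|_{\phi_w(O)}$ and translates the values of $F$, it carries $j_w\nu_w|_O$ to $\nu_0|_{\phi_w(O)}$.

Let $\alpha$ be the sub-probability law of the output of one trial, when $\theta_0$ is exactly uniform on $\Sigma_\delta$. Step 4 accepts with probability $j_w/e$. Integrating over $w$ gives
$$c\,\nu_0|_{\{\gamma\ge\tau\}}\le\alpha\le c\,\nu_0,\qquad c=\frac{(\pi\delta^2)^k}{e\,\mu(\Sigma_\delta)}.$$
So $\|\alpha-c\nu_0\|_1\le\epsilon cZ$. By Lemma 4, $cZ\ge1/(en)$, so the error of Tsample adds at most $\epsilon/(en)\le\epsilon cZ$. By (1), the output is within $2\epsilon$ of $\nu$. Each trial succeeds with probability at least $1/(2en)$. □

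### 3.4 Complexity

**Proof of part 2 of Theorem 2 (running time).** There are $O(n)$ trials, each with one call to Tsample. The field $X_w$ and its divergence are rational functions of the real coordinates. They extend holomorphically, with bound $(n/\tau)^{O(1)}$, to complex balls of radius $(\tau/n)^{O(1)}$ about the points of the trajectory. Taylor's method therefore gives $b$ bits of $\theta_1$, and of the acceptance probability, in polynomial time. The decision in step 4 is made exactly by raising the precision as in Section 2.3. □

Lemma 4 is a consequence of the following theorem.

**Theorem B** (Berndtsson [3, Theorem 1.1]). *Let $\Omega\subseteq\mathbb C\times\mathbb C^n$ be a pseudoconvex domain, and let $K_\zeta$ be the Bergman kernel of its slice $\Omega_\zeta$. Then $\ln K_\zeta(z,z)$ is psh on $\Omega$ or identically $-\infty$.*

For a bounded balanced slice, $K_\zeta(0,0)=1/\lambda(\Omega_\zeta)$.

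**Lemma 5.** *Let $V(t_1,\dots,t_k)=\lambda\{z\in B_1:|F_j(z)|<t_j\text{ for all }j\}/\lambda(B_1)$. Then $V(t_1,\dots,t_k)/\prod t_j^2$ is nonincreasing in each $t_j$.*

**Proof.** Fix the $t_i$ with $i\ne j$. Let $A$ be the balanced pseudoconvex domain that these constraints cut out of $B_1$, and put $v(t)=\lambda(A\cap\{|F_j|<t\})$. Apply Theorem B to
$$\Omega=\{(\zeta,z):z\in A,\ |e^{-\zeta}F_j(z)|<1\}.$$
It shows that $-\ln v(e^{\operatorname{Re}\zeta})$ is subharmonic. Hence $g(s)=\ln v(e^s)-2s$ is concave.

We claim that $v(t)\ge ct^2$ for small $t$, with some $c>0$. This is clear if $F_j\equiv0$. Otherwise choose unitary coordinates with $F_j(e_1)\ne0$. For every small $z'\in\mathbb C^{n-1}$, the polynomial $F_j(\cdot,z')$ has a root of size $O(|z'|)$, and $|F_j|<t$ on a disc of radius $\Omega(t)$ about that root. Fubini's theorem gives the claim.

So $g$ is concave and bounded below as $s\to-\infty$. Such a function is nonincreasing. □

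**Proof of Lemma 4.** Since $V(\delta)=\int h_\delta^{-2n}d\mu$, we have $\mu(\Sigma_\delta)\le V(\delta)$. For $\rho<1$, homogeneity, Lemma 5 and $D<n$ give
$$\frac{\lambda(A_\delta\cap B_\rho)}{\lambda(B_1)}=\rho^{2n}V(\delta\rho^{-d_1},\dots,\delta\rho^{-d_k})\le\rho^{2(n-D)}V(\delta)\le\rho^2V(\delta).$$
In polar coordinates, this says
$$(1-\rho^2)V(\delta)\le\int_\rho^12n\,t^{2n-1}\,\mu\{|F_j|<\delta t^{-d_j}\text{ for all }j\}\,dt.$$
Divide by $1-\rho$ and let $\rho\to1$ to obtain $V(\delta)\le n\mu(\Sigma_\delta)$.

Finally, for $\delta'<\delta$, Lemma 5 gives
$$1=V(1)\le\frac{V(\delta)}{\delta^{2k}}\le\frac{V(\delta')}{\delta'^{2k}}\le\frac{n\mu(\Sigma_{\delta'})}{\delta'^{2k}}.$$
For a regular system, the last term tends to $n\pi^kZ$ as $\delta'\to0$, by (4). □

The next lemma places no restriction on $D$ or on the norms.

**Lemma 6.** *Let $k<n$ and $F=\bar F+\sigma G$, with $\bar F$ fixed and $G$ standard Gaussian. Then $F$ is almost surely regular. For $\theta\in S$,*
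$$\mathbb P[\theta\in\Sigma_\delta,\ \gamma(\theta)<t]\le(\delta/\sigma)^{2k}\,k\,(kt^2/\sigma^2)^{n-k}.\tag{5}$$
*Let $\varrho(\theta)$ be the density of $F(\theta)$ at $0$. For every fixed open $U\subseteq S$,*
$$\mathbb E\,\nu_0(U)\le\int_U\varrho\,d\mu,\qquad\mathbb E\,\nu_0(\gamma<t)\le(\pi\sigma^2)^{-k}\,k\,(kt^2/\sigma^2)^{n-k}.\tag{6}$$

**Proof.** Regularity is Bertini's theorem. By unitary invariance we may take $\theta=e_1$. Then $F_j(\theta)$ is the coefficient of $z_1^{d_j}$, and the $j$-th row of $J$ consists of the coefficients of $z_1^{d_j-1}z_i$ for $i\ge2$. These are independent complex Gaussians of variance at least $\sigma^2$. In particular, the density of $F(\theta)$ is at most $(\pi\sigma^2)^{-k}$.

If $\gamma<t$, some row lies within $\sqrt k\,t$ of the span of the others. That span has codimension at least $n-k$ in $\mathbb C^{n-1}$. For a given row, the event therefore has probability at most $(kt^2/\sigma^2)^{n-k}$. This proves (5).

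By (4), every open set $U'$ satisfies $\nu_0(U')\le\liminf_{\delta\to0}(\pi\delta^2)^{-k}\mu(U'\cap\Sigma_\delta)$. Fatou's lemma and bounded convergence now give (6). □

**Proof of part 3 of Theorem 2.** Here $\gamma$, $Z$ and $\nu$ refer to $F+\sigma G$. Put $\Lambda=3\sqrt N$. A Chernoff bound gives
$$\mathbb P\Big[\sum_j\|G_j\|^2>4N\Big]\le(2/e^2)^N\le2^{-n-1}.$$
Outside this event, the forms $(F_j+\sigma G_j)/\Lambda$ have norm at most 1, and Lemma 4 gives $Z\ge\Lambda^{-2k}/(n\pi^k)$.

Take $t=\sigma^2/(100\Lambda\sqrt n)$. Since $k<n/2$, inequality (6) bounds the expectation of $\nu(\gamma<t)$ outside that event by
$$n^2(\Lambda/\sigma)^{2k}(nt^2/\sigma^2)^{n-k}\le n^2\,10^{-4(n-k)}\le8^{-n}.$$
So, with probability at least $1-2^{-n}$, the norm bound holds and $\nu(\gamma<t)\le2^{-n}$. Apply part 2 to $(F+\sigma G)/\Lambda$, with $\tau=t/\Lambda$. □

## 4 Hardness Beyond the Fano Range

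**Theorem 3.** *For every $\eta>0$ there is a constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm solves the following problem.*

*Input: a regular system of quadratic forms in $n$ variables, with coefficients in $\mathbb Q+i\mathbb Q$ and norms at most 1, such that $D\le(1+\eta)n$ and $\nu(\gamma<n^{-C})\le2^{-n}$.*

*Output: an approximation, to within $n^{-C}$, of a random point whose law is within variation distance $1/2$ of $\nu$.*

### 4.1 The Reduction

Take a graph with vertices $1,\dots,m$, none isolated, and with $\ell$ edges. Then $m\le2\ell$, and the maximum cut has size $\mathrm{OPT}\ge\ell/2$. Approximating OPT within any constant factor larger than $16/17$ is NP-hard [15]. It thus suffices to find a cut of size at least $0.95\,\mathrm{OPT}$.

We may assume $\eta\le1/2$. Put $K=\lceil9/\eta\rceil$ and $q=K\ell$. The variables are
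$$x_0,\dots,x_m\in\mathbb C,\qquad y\in\mathbb C^\ell,\qquad u\in\mathbb C^q,\qquad v\in\mathbb C^{q-6\ell}.$$
Let $Q_1,\dots,Q_q$ be independent standard Gaussian quadratic forms in $v$. Let $\bar F$ consist of
$$x_i^2-x_0^2\ \ (1\le i\le m),\qquad y_e^2-(x_a+x_b)^2\ \ (e=ab\text{ an edge}),\qquad u_j^2+Q_j(v)\ \ (1\le j\le q).$$
The instance is $F=\bar F+\sigma G$, where $\sigma=n^{-c}$ for a large constant $c=c(\eta)$. The idea is that the last block confines the measure to the region where $u$ and $v$ are small. There, each cut edge creates a double root and gains a factor $1/\sigma$.

We have $k=m+\ell+q$ and $2k-n<9\ell\le\eta n$. Also $n\le2K\ell$, so $\mathrm{OPT}\ge n/4K$. Below, $n$ is large and the constants in $O(\cdot)$ do not depend on $c$. Let $\mathcal G$ be the event that $F$ is regular and all $\|G_j\|,\|Q_j\|\le n$. It has probability $1-o(1)$.

Define the following open subsets of $S$, where $s\in\{\pm1\}^m$:
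$$U_*=\{|v|>1/2n\},\qquad U_s=\{|x_0|>1/2n,\ |x_i-s_ix_0|<|x_0|/4\text{ for all }i\}.$$

**Lemma 7.** *On $\mathcal G$, we have $Z\ge n^{-O(n)}\sigma^{-6\ell-\mathrm{OPT}}$.*

**Lemma 8.** *On $\mathcal G$, the sets $U_*$ and $U_s$ cover $\mathcal M$. Moreover,*
$$\mathbb E\,\nu_0(U_*)\le n^{O(n)}\sigma^{-6\ell},\qquad\mathbb E\,\nu_0(U_s)\le n^{O(n)}\sigma^{-6\ell-\mathrm{cut}(s)}.$$

### 4.2 Correctness

**Proof of Theorem 3.** Apply Markov's inequality to the union of $U_*$ and those $U_s$ with $\mathrm{cut}(s)<0.95\,\mathrm{OPT}$. By the two lemmas, with probability $1-o(1)$ its $\nu$-measure is at most
$$n^{O(n)}\sigma^{\mathrm{OPT}/20}\le n^{O(n)-cn/80K}.$$
This is $o(1)$ for large $c$. For a sample as in the theorem, the signs of $\operatorname{Re}(x_i/x_0)$ then give the required cut with probability at least $1/2-o(1)$.

Next we check the conditioning hypothesis. For large $c$, Lemma 7 gives $Z\ge1$. Since $k\le3n/4$, inequality (6) gives $\mathbb E\,\nu_0(\gamma<\sigma^5)\le n(n\sigma^2)^{n/4}$. Hence $\nu(\gamma<\sigma^5)\le4^{-n}$ with probability $1-o(1)$.

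It remains to round the coefficients. Put $t=2^{-n^2}$. On $\mathcal G$, the functions $|F_j|$ and $\gamma$ are $n^{O(1)}$-Lipschitz and invariant under multiplication by unit scalars. If $\gamma\le t$ somewhere on $\Sigma_t$, it follows that
$$\mu(\Sigma_{2t}\cap\{\gamma<2t\})\ge(t/n^{O(1)})^{2n-2}.$$
By (5), the expectation of this measure is at most $(n^{O(1)}t/\sigma)^{2n}$. So, with probability $1-o(1)$, we have $\gamma>t$ on all of $\Sigma_t$.

Round the coefficients to precision $2^{-n^3}$, obtaining $F+E$. For $0\le\xi\le1$, the system $F+\xi E$ has $\gamma\ge t/2$ on its zero set. Let $J_\xi$ be its matrix from Definition 2. The value of $F+\xi E$ is constant along the flow of $-J_\xi^\dagger E$. Near the zero set, this field and its divergence are at most $n^{O(1)}2^{-n^3}/t^2$. As in Section 3.3, the flow carries $\nu$ to the new conditional law, up to a density factor $1+o(1)$, and it moves points exponentially little. The conclusions above therefore persist, with $\sigma^5/2$ in place of $\sigma^5$.

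Finally, divide the forms by $2n$ so that their norms are at most 1, and take $C=5c+2$. □

**Proof of Lemma 7.** Let $s$ be a maximum cut. Work in the chart $x_0=1$, with remaining coordinates $z\in\mathbb C^{n-1}$. Put $\beta=2n^2\sigma$. Let $\Pi$ be the polydisc defined by

- $|x_i-s_i|\le\beta$ for all $i$;
- $|y_e-2|\le4\beta$ for uncut edges, and $|y_e|\le\sqrt\beta$ for cut edges;
- $|u_j|,|v_j|\le\sqrt\beta$ for all $j$.

On $\Pi$ we have $|(1,z)|^2\le n$, so $|\sigma G_j|\le\beta/2$.

On the slice $v=0$, the system has $k$ equations in $k$ unknowns. We compare each equation with a model term in its own variable:

| Equation | Model term | Modulus on that variable's face | Bound on the remainder |
|---|---|---|---|
| vertex $i$ | $2s_i(x_i-s_i)$ | $2\beta$ | $\beta/2+\beta^2$ |
| uncut edge | $4(y_e-2)$ | $16\beta$ | $17\beta/2+20\beta^2$ |
| cut edge | $y_e^2$ | $\beta$ | $\beta/2+4\beta^2$ |
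| last block | $u_j^2$ | $\beta$ | $\beta/2$ |

The linear homotopy from the model to $F$ thus has no zero on the boundary of the slice. The model has nonzero degree, so $F(1,z^*)=0$ for some $z^*\in\Pi$.

Let $H$ be the diagonal matrix of the radii of $\Pi$, and put $f(\xi)=F(1,z^*+H\xi)/\beta$. Then $f(0)=0$, and $|f|\le n^{O(1)}$ on $B_1$. Cauchy's estimates give $\det(f'f'^*)\le n^{O(n)}$ on $B_{1/2}$.

Lelong's inequality [9] states that a pure-dimensional analytic subset of a ball, passing through its center, has at least the volume of a central linear section of the same dimension. So $f^{-1}(0)\cap B_{1/2}$ has volume at least $n^{-O(n)}$. By the coarea formula,
$$\liminf_{t\to0}\,t^{-2k}\lambda\{\xi\in B_1:|f_j(\xi)|\le t\text{ for all }j\}\ge n^{-O(n)}.$$

Under $\mu$, the chart coordinate has density $(n-1)!\,\pi^{1-n}(1+|z|^2)^{-n}$, which is at least $n^{-O(n)}$ in this region. Normalizing $(1,z)$ only decreases $|F_j|$. Taking $t=\delta/\beta$ and using (4), we obtain
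$$Z\ge n^{-O(n)}\beta^{-2k}(\det H)^2\ge n^{-O(n)}\beta^{-6\ell-\mathrm{OPT}}.\qquad\square$$

**Proof of Lemma 8.** On $\mathcal G$, every point of $\mathcal M$ has $|\bar F_j|\le n\sigma$. Summing the resulting bounds on $|x_i|^2$, $|y_e|^2$ and $|u_j|^2$ gives
$$1\le4n|x_0|^2+n^2|v|^2+5n^2\sigma .$$
Thus $|v|>1/2n$ or $|x_0|>1/2n$. In the second case the point lies in some $U_s$, because $\min_\pm|x_i\pm x_0|\le\sqrt{n\sigma}$.

Apply Lemma 6 conditionally on $Q$, and then average over $Q$. Write $g_t(w)=(\pi t^2)^{-1}e^{-|w|^2/t^2}$ and $\omega^2=\sigma^2+|v|^4$. The averaged density is
$$\varrho=\prod_ig_\sigma(x_i^2-x_0^2)\ \prod_{e=ab}g_\sigma\big(y_e^2-(x_a+x_b)^2\big)\ \prod_jg_\omega(u_j^2).$$
On $U_*$ we have $\varrho\le\sigma^{-2m-2\ell}(2n)^{4q}$. Since $m\le2\ell$, this proves the first estimate.

For the second, extend $\varrho$ to $\mathbb C^n$ by the same formula. Then $\varrho(t\theta)\ge\varrho(\theta)$ for $0<t\le1$. Averaging over $1/2\le t\le1$ bounds $\int_{U_s}\varrho\,d\mu$ by $n^{O(n)}$ times the Lebesgue integral of $\varrho$ over
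$$\{1/4n\le|x_0|\le1,\ |x_i-s_ix_0|<|x_0|/4\text{ for all }i\},$$
with $y,u,v$ unrestricted.

For a standard complex Gaussian $\xi$, the substitution $w=\zeta^2$ gives
$$\int_{\mathbb C}g_t(\zeta^2-a)\,d\lambda(\zeta)=\tfrac12\,\mathbb E|a+t\xi|^{-1}=O\big(1/\max(|a|,t)\big).$$
We use this to integrate the variables in turn.

- The variables $u_j$ contribute $O(1/\omega)^q$.
- Rescaling $v$ by $\sqrt\sigma$ gives $\int_{\mathbb C^{q-6\ell}}\omega^{-q}\,d\lambda(v)=O(n)\,\sigma^{-6\ell}$.
- Each $y_e$ contributes $O(1/\sigma)$ if $e$ is cut. Otherwise $|x_a+x_b|\ge|x_0|$, and it contributes $O(n^2)$.
- Each $x_i$ with $i\ge1$ contributes $O(n^2)$, and $x_0$ contributes $O(1)$.

The product is at most $n^{O(n)}\sigma^{-6\ell-\mathrm{cut}(s)}$. □
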